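# A Quadrature Rule dominating the Control Variate Oracle for every Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variate methods are judged against an oracle that knows the best coefficients for the integrand at hand. Existing comparisons hold asymptotically or up to constants, and they restrict the number and size of the control variates. We show that the oracle can be dominated outright. For any $m$ integrable control variates and any sample size $n$, there is a random quadrature rule with positive weights that is exact on the control variates and is a conditional expectation of the $n$-sample control variate estimate, simultaneously for all integrands and all coefficients. Its risk is therefore at most that of the oracle for every convex loss, including the uniform error over any countable class of integrands. The expected number of nodes is $n+O(\sqrt{nm}+m)$, and we prove that the order of the excess is optimal. The result extends to adaptive importance sampling and has a polynomial-time post-hoc version. The proof uses two Metropolis chains that start antithetically and share their proposals.

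## 1 Introduction

A Monte Carlo estimate improves when functions with known integrals are subtracted from the integrand. The best combination to subtract is unknown, and it varies with the integrand and the error criterion. This paper determines the order of the number of extra evaluations that make up for not knowing it.

**The oracle.** Let $f$ be a probability density on $\mathbb R^d$ and write $I(g)=\int gf\,\mathrm d\lambda$. Let $h=(h_1,\dots,h_m)^\top$ satisfy $I(h)=0$. Independent draws $X_1,\dots,X_n$ from $f$ give the estimates

$$
I_n^{(\mathrm{cv})}(g,\beta)=\frac1n\sum_{i=1}^n\bigl(g(X_i)-\beta^\top h(X_i)\bigr),\qquad \beta\in\mathbb R^m. \tag{1}
$$

The oracle chooses $\beta$ with full knowledge of $g$ and of the loss.

**Control variates.** Fitting $\beta$ by least squares reproduces the limit distribution of the oracle if $m$ grows slowly enough [19]. Leluc, Portier, Zhuman and Segers [14] combine least squares with adaptive importance sampling (AIS). Their AISCV estimate is a quadrature rule whose weights do not depend on $g$. They assume bounded importance weights, a sub-Gaussian residual and a bound $B\ge m$ on the leverage of $h$. Their error bound has the order of the oracle's when $B\log m=O(\sqrt n)$. Plassier, Portier and Segers [18] ask whether the oracle can be matched uniformly over a class of integrands, and obtain bounds under entropy and leverage conditions.

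**Exact rules and balanced sampling.** Positive rules with at most $m+1$ nodes that are exact on $1$ and $h$ always exist [20, 22]. Random exact rules go back to Ermakov and Zolotukhin [9], and recent constructions include [4, 13, 16, 17]. In particular, [17] obtains positive exact rules from about $m\log m$ random nodes under integrability alone.

The cube method [7] rounds weights by a martingale that preserves linear constraints. Random walks from discrepancy theory add concentration inequalities [3, 12, 15], and repeated halving turns such roundings into compression schemes [8]. The closest result to ours is Bansal's [3], which combines exact constraints with Bernstein's inequality, up to a constant in the exponent. Sub-Gaussian bounds also imply a convex-order comparison with a constant multiple of a Gaussian vector [11]. None of these results gives a lossless comparison with the sample average itself.

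**Rao–Blackwellized rule.** We look for a finitely supported random probability measure $Q$, defined together with the sample, such that

$$
Q(h)=0\qquad\text{and}\qquad Q=\mathbb E\Bigl[\frac1n\sum_{i=1}^n\delta_{X_i}\Bigm| Q\Bigr]. \tag{2}
$$

Then $Q(g)$ is a conditional expectation of (1) for every $g$ and every $\beta$. By Jensen's inequality, it is at least as good as each of these estimates. Conditioning on a sampler's output is a familiar device [5]. The difficulty here is to make the conditional expectation both exact and sparse.

For $n=1$, a solution with $m+1$ nodes follows from the representation of a measure by extreme points of its moment set [24]. Averaging $n$ independent copies solves (2) with $n(m+1)$ nodes. We know of no better bound in earlier work.

**Main result.** We solve (2) with $n+C(\sqrt{nm}+m)$ nodes in expectation, where $C$ is universal. The control variates need only be integrable. So when $m=o(n)$, a single rule with $(1+o(1))n$ nodes on average is never worse than the oracle, whatever the integrands and the convex loss. Conversely, for some $h$, every rule with this property needs at least $n+(\sqrt{nm}+m)/9$ nodes in expectation. Throughout, the cost of a rule is the number of evaluations of the integrand. The functions $f$ and $h$ may be evaluated at other points too.

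**Outline.** Section 2 defines domination. Section 3 constructs the rule and Section 4 states the main results. Section 5 treats post-hoc use and fixed budgets, and Section 6 discusses limitations. All proofs are in the supplementary material.

## 2 Preliminaries on Monte Carlo integration

Let $n,m\ge1$. The following is the only standing assumption.

**Assumption 1 (Control variates).** We have $h_j\in L^1(f)$ and $I(h_j)=0$ for $j=1,\dots,m$.

The residual of $g\in L^1(f)$ for the coefficient $\beta$ is $\varepsilon_{g,\beta}=g-I(g)-\beta^\top h$.

**Quadrature rules.** A quadrature rule is a random signed measure $Q=\sum_i v_i\delta_{x_i}$ with finitely many nodes. We write $|Q|$ for the number of nodes and $Q(g)=\sum_i v_ig(x_i)$.

**Definition 1 (Domination).** A rule $Q$ *dominates the oracle of size $n$* if

$$
\mathbb E\,\Phi\bigl(Q(g_1),\dots,Q(g_p)\bigr)\le \mathbb E\,\Phi\bigl(I_n^{(\mathrm{cv})}(g_1,\beta_1),\dots,I_n^{(\mathrm{cv})}(g_p,\beta_p)\bigr) \tag{3}
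$$

for all $p\ge1$, all $g_1,\dots,g_p\in L^1(f)$, all $\beta_1,\dots,\beta_p\in\mathbb R^m$ and all convex $\Phi:\mathbb R^p\to[0,\infty)$.

Taking a norm for $\Phi$ shows that each $Q(g_k)$ is integrable. Applying (3) to $(\Phi+t)_+$ and letting $t\to\infty$ then extends it to every convex $\Phi$. Thus (3) is a comparison in the convex order. This order is also the one used to rank unbiased estimates in pseudo-marginal algorithms [1].

**Adaptive importance sampling.** A run has $T$ stages of sizes $n_1+\dots+n_T=n$. Stage $t$ uses a density $q_{t-1}$ that depends measurably on the output of the earlier stages and is positive wherever $f$ is. The sequence $(q_t)$ is the policy, and $w_t=f/q_{t-1}$, with $0/0=0$, is the importance weight function. The weights need not be bounded.

## 3 Combining Rao–Blackwellization with control variates

The construction has three steps. We couple two random vectors so that they nearly coincide but give opposite weighted sums. We use the coupling to disclose almost all of a list of fair signs while keeping a weighted sum conditionally centred. Finally, we let such signs decide the matches of a tournament among particles.

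**Antithetic sweep.** Let $\rho(t)=\cos^2(\pi t/2)\mathbf 1\{|t|\le1\}$, a probability density. Let $\gamma$ be the equal mixture of $\rho$ and the uniform law on $\{-1,1\}$.

For $W\sim\gamma^{\otimes N}$, the antithetic pair $(W,-W)$ of [10] cancels in every linear statistic, but its members differ in every coordinate. Algorithm 1 makes most coordinates agree while keeping the cancellation in $m$ given statistics. Its moves are Metropolis steps based on an involution [23].

> **Algorithm 1 (Antithetic sweep).** Input: $a_1,\dots,a_N\in\mathbb R^m$.
>
> 1. Order the indices uniformly at random. Independently, call each index *smooth* or *discrete* with probability $1/2$. Let $\gamma_i$ have density $\rho$ if $i$ is smooth, and be uniform on $\{-1,1\}$ otherwise.
> 2. Draw $W$ and $\xi$ independently from $\bigotimes_i\gamma_i$. Set $W^+=W$ and $W^-=-W$.
> 3. Visit each index $i$ in order. Let $A$ be the set of smooth indices after $i$. Skip $i$ if $a_i\notin\operatorname{span}(a_j:j\in A)$. Otherwise:
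>    - Let $\theta\in\mathbb R^A$ be the solution of $\sum_{j\in A}\theta_ja_j=a_i$ with least Euclidean norm.
>    - For each of the vectors $u=W^+$ and $u=W^-$, put $u'_i=\xi_i$ and $u'_j=u_j+(u_i-\xi_i)\theta_j$ for $j\in A$, leaving the other coordinates unchanged. Replace $u$ by $u'$ with probability $\min\{1,\prod_{j\in A}\rho(u'_j)/\rho(u_j)\}$.
> 4. Return $(W^+,W^-)$.

**Proposition 1 (Nearly equal antithetic vectors).** *Each of $W^+$ and $W^-$ has law $\gamma^{\otimes N}$, and*

$$
\sum_{i=1}^N(W_i^++W_i^-)\,a_i=0,\qquad \mathbb E\,\#\{i:W_i^+\ne W_i^-\}\le20\sqrt{mN}.
$$

**Balanced signs.** The next algorithm is a walk in the cube. A coordinate stops when it reaches $\pm1$ or when the two vectors disagree on it.

> **Algorithm 2 (Balanced signs).** Input: $a_1,\dots,a_N\in\mathbb R^m$.
>
> 1. Set $y=0$ and declare every index active.
> 2. While some index is active:
>    - Put $r_i=1-|y_i|$ and run Algorithm 1 on the vectors $r_ia_i$ with $i$ active.
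>    - For each active $i$, add $r_i(W_i^++W_i^-)/2$ to $y_i$. Deactivate $i$ if $W_i^+\ne W_i^-$ or $|y_i|=1$.
> 3. Return $y$.

**Proposition 2 (Balanced disclosure of fair signs).** *Algorithm 2 stops almost surely. Its output $y\in[-1,1]^N$ satisfies*

$$
\sum_{i=1}^Ny_ia_i=0,\qquad \mathbb E\,\#\{i:|y_i|<1\}\le150\sqrt{mN}.
$$

*It can be coupled with a vector $s$, uniform on $\{-1,1\}^N$, such that $\mathbb E[s\mid y]=y$.*

In particular, $s_i=y_i$ almost surely when $|y_i|=1$. We call the other coordinates *undecided*. The first two properties make $y$ a partial colouring in the sense of [15]. The coupling with exactly independent signs is the new ingredient.

**Tournament.** Draw a pool $Y_1,\dots,Y_N$ independently from $f$, where $N=2^Jn$. We halve it $J$ times.

Before a round there are $M$ slots and a $\sigma$-field $\mathcal D$ of disclosed information. Slot $k$ holds a hidden index $Z_k$ and a $\mathcal D$-measurable set $S_k\ni Z_k$ of candidates. Initially $M=N$, $Z_k=k$, $S_k=\{k\}$ and $\mathcal D=\sigma(Y_1,\dots,Y_N)$. Each round uses fresh randomness and proceeds as follows.

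1. Put $\bar S=M^{-1}\sum_k|S_k|$ and $L=\lceil5\bar S\rceil$. Permute the slots uniformly and pair consecutive ones. Add the permutation to $\mathcal D$.
2. Write each pair as $(k,l)$ with $|S_k|\ge|S_l|$, breaking ties by position. Split $S_k$ into $\lceil|S_k|/L\rceil$ blocks of size at most $L$. For each block $G$, put
$$
a_G=\mathbb E\bigl[\mathbf 1\{Z_k\in G\}\bigl(h(Y_{Z_k})-h(Y_{Z_l})\bigr)\bigm|\mathcal D\bigr].
$$
3. Apply Proposition 2 once to the vectors $a_G$ of all pairs, obtaining $(y,s)$. Add $y$, but not $s$, to $\mathcal D$.
4. Merge each pair into one slot. Its hidden index is $Z_k$ if $s_G=1$ for the block $G$ containing $Z_k$, and $Z_l$ otherwise. Its candidate set consists of the blocks with $y_G>-1$, together with $S_l$ if $y_G<1$ for some block of the pair.

After the last round, put $X_k=Y_{Z_k}$ for $k\le n$ and $Q_J=\mathbb E[n^{-1}\sum_k\delta_{X_k}\mid\mathcal D]$.

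**Proposition 3 (Rule from a finite pool).** *The points $X_1,\dots,X_n$ are independent with density $f$, and $Q_J(h)=N^{-1}\sum_{i=1}^Nh(Y_i)$. Let $C_0=18000$. If $n\ge C_0^2m$, then $\mathbb E|Q_J|\le n+C_0\sqrt{nm}$ for every $J$.*

The node count does not depend on the size of the pool. The exact rule is obtained by letting $J\to\infty$.

## 4 Theoretical properties of the rule

**Theorem 1 (Domination of the oracle).** *Under Assumption 1, there are a random probability measure $Q$ with finite support and independent points $X_1,\dots,X_n$ with density $f$, on one probability space, such that:*

1. *$Q(h)=0$ almost surely;*
2. *$Q(g)=\mathbb E[I_n^{(\mathrm{cv})}(g,\beta)\mid Q]$ for every $g\in L^1(f)$ and $\beta\in\mathbb R^m$;*
3. *$\mathbb E|Q|\le n+C(\sqrt{nm}+m)$, where $C$ is a universal constant.*

*In particular, $Q$ is unbiased and dominates the oracle of size $n$.*

The order of the excess cannot be reduced, even with negative weights.

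**Theorem 2 (Lower bound).** *Let $A_0,\dots,A_m$ partition $\mathbb R^d$ into sets of equal probability under $f$, and let $h_j=\mathbf 1_{A_j}-1/(m+1)$ for $j=1,\dots,m$. Every quadrature rule that dominates the oracle of size $n$ satisfies*

$$
\mathbb E|Q|\ge n+\tfrac19\bigl(\sqrt{nm}+m\bigr).
$$

By Theorem 1, every bound on a convex functional of a sample average transfers to $Q$ with unchanged constants. Here are three cases.

**Corollary 1 (Oracle inequalities).** *The rule of Theorem 1 has the following properties.*

*(a) For $g\in L^1(f)$ and $1\le r\le2$,*
$$
\mathbb E|Q(g)-I(g)|^r\le 2\,n^{1-r}\inf_\beta I(|\varepsilon_{g,\beta}|^r),
$$
*and the factor $2$ can be omitted when $r=2$.*

*(b) For $g\in L^1(f)$ and $t\in\mathbb R$,*
$$
\mathbb E\,e^{t(Q(g)-I(g))}\le\inf_\beta\bigl[I\bigl(e^{t\varepsilon_{g,\beta}/n}\bigr)\bigr]^n.
$$

*(c) For a countable class $\mathcal G\subset L^1(f)$, any coefficients $(\beta_g)_{g\in\mathcal G}$ and any nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$,*
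$$
\mathbb E\,\psi\Bigl(\sup_{g\in\mathcal G}|Q(g)-I(g)|\Bigr)\le\mathbb E\,\psi\Bigl(\sup_{g\in\mathcal G}\Bigl|\frac1n\sum_{i=1}^n\varepsilon_{g,\beta_g}(X_i)\Bigr|\Bigr).
$$

Part (c) shows that the uniform comparison sought in [18] is attained by $Q$, with no entropy condition and no remainder.

The rule can also replace independent sampling in each stage of AIS. Given the earlier stages, let $P_t$ be the rule of Theorem 1 for the density $q_{t-1}$, the size $n_t$ and the $m+1$ control variates $(w_t-1,\,w_th)$. The density $q_t$ may be any measurable function of $P_1,\dots,P_t$. In particular, it may use function values at all earlier nodes. Put

$$
Q^{(\mathrm{ais})}(g)=\sum_{t=1}^T\frac{n_t}{n}P_t(w_tg).
$$

**Corollary 2 (Adaptive importance sampling).** *The rule $Q^{(\mathrm{ais})}$ is a probability measure, is exact on $h$, and satisfies*
$$
\mathbb E|Q^{(\mathrm{ais})}|\le n+C\bigl(\sqrt{nT(m+1)}+T(m+1)\bigr).
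$$
*There are particles $X_{t,1},\dots,X_{t,n_t}$, independent with density $q_{t-1}$ given all earlier rules and particles, such that for every $g\in L^1(f)$ and every $\beta$,*

$$
Q^{(\mathrm{ais})}(g)-I(g)=\mathbb E\Bigl[\frac1n\sum_{t=1}^T\sum_{i=1}^{n_t}(w_t\varepsilon_{g,\beta})(X_{t,i})\Bigm|P_1,\dots,P_T\Bigr]. \tag{4}
$$

*Suppose that, for some $\beta$, we have $\int e^{u w_t\varepsilon_{g,\beta}}q_{t-1}\,\mathrm d\lambda\le e^{u^2\tau^2/2}$ almost surely for all $t$ and all $u\in\mathbb R$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|Q^{(\mathrm{ais})}(g)-I(g)|\le\tau\sqrt{\frac{2\log(2/\delta)}{n}}. \tag{5}
$$

**Remark 1 (Comparison with AISCV).** Inequality (5) is the oracle's own Chernoff bound. The bound in [14] contains an additional term of order $cB\tau\log(m/\delta)/n$, where $c$ bounds the weights, and it needs $n\gtrsim c^2B\log(m/\delta)$. Here both $c$ and $B$ may be infinite. This covers polynomial Stein control variates for Gaussian targets, which are unbounded.

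**Remark 2 (Convergence rates).** Suppose that the best residual has standard deviation $O(m^{-\alpha})$. Choosing $m=n$ gives root mean squared error $O(n^{-1/2-\alpha})$ with $O(n)$ nodes in expectation. The same rule satisfies all of Corollary 1.

**Remark 3 (Understanding $\sqrt{nm}$).** In the setting of Theorem 2, stratified sampling with $\lceil n/(m+1)\rceil$ points per stratum attains the oracle variance with at most $n+m$ nodes. The term $\sqrt{nm}$ is thus the price of controlling all convex losses jointly. It arises because the nodes must contain an independent sample, including its surplus in the strata that it happens to overfill.

## 5 Practical considerations

### 5.1 Post-hoc scheme

If the benchmark is independent thinning, no tournament is needed. The next algorithm takes any weighted particles, such as those of an AIS run whose policy changes at every step. It does not use the integrand or the normalizing constant of $f$.

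> **Algorithm 3 (Post-hoc thinning).** Input: points $x_1,\dots,x_N$, real weights $u_1,\dots,u_N$ and an integer $J\ge1$.
>
> 1. Set $v=u$.
> 2. Repeat $J$ times: run Algorithm 2 on the vectors $v_i\,(1,h(x_i))\in\mathbb R^{m+1}$ with $v_i\neq0$, and multiply each such $v_i$ by $1+y_i$.
> 3. Return $v$.

**Theorem 3 (Post-hoc domination).** *Fix the input and put $n=2^{-J}N$. No weight changes sign, and*

$$
\sum_iv_i\,(1,h(x_i))=\sum_iu_i\,(1,h(x_i)),\qquad \mathbb E\,\#\{i:v_i\ne0\}\le\bigl(\sqrt n+363\sqrt{m+1}\bigr)^2.
$$

*There are independent Bernoulli variables $\zeta_i$ with mean $n/N$ such that $v_i=\mathbb E[(N/n)\zeta_iu_i\mid v]$ for all $i$. The expected number of arithmetic operations is $O(J(N^2m+Nm^3))$.*

When $\sum_iu_i=1$, it follows that for all $g$ and $\beta$,

$$
\sum_iv_ig(x_i)-I(g)=\beta^\top\sum_iu_ih(x_i)+\mathbb E\Bigl[\frac Nn\sum_i\zeta_iu_i\,\varepsilon_{g,\beta}(x_i)\Bigm|v\Bigr].
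$$

For normalized importance weights, the first term is the error of the full run of $N$ particles on $\beta^\top h$. For the AISCV weights of [14], it is zero. The second term involves only the residual.

### 5.2 Fixed budgets

In Theorem 1, property 2 forces the $n$ distinct sample points to lie in the support of $Q$, so $|Q|\ge n$. For $\eta\in(0,1)$, Markov's inequality shows that

$$
|Q|\le n+C(\sqrt{nm}+m)/\eta
$$

with probability at least $1-\eta$. Conditioning on this event gives a positive exact rule with a deterministic budget. It may be biased, but it satisfies (3) with the right-hand side divided by $1-\eta$. When $m=o(n)$, both the budget divided by $n$ and this factor can be made to tend to one.

## 6 Discussion

One positive quadrature rule can match the control variate oracle for all integrands and all convex losses. In the worst case over $h$, the expected number of extra nodes required has exact order $\sqrt{nm}+m$.

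The results have three limitations. The constants are large and have not been optimized, and we report no numerical experiments. The rule of Theorem 1 is obtained as a limit, and a polynomial running time is proved only for Algorithm 3. Both constructions evaluate $h$ on a pool larger than the final rule, so they suit problems in which the integrand is the expensive part.

We leave open whether exact domination is possible with a deterministic bound of $O(n+m)$ nodes, and whether the factor $T$ in Corollary 2 can be removed.

---

# Supplementary material

Appendix A collects four standard facts. Appendix B proves the results of the paper.

## A Auxiliary results

**Lemma 1 (Metropolis step, see [23]).** *Let $R$ be a measurable involution that preserves a $\sigma$-finite measure $\Lambda$, and let $U$ have density $D$ with respect to $\Lambda$. Replace $U$ by $R(U)$ with probability $\min\{1,D(R(U))/D(U)\}$. The result has density $D$, and the rejection probability is $\frac12\int|D-D\circ R|\,\mathrm d\Lambda$.*

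*Proof.* The accepted mass has density $\min(D,D\circ R)$, which is invariant under $R$. The rejected mass has density $(D-D\circ R)_+$. These add up to $D$. The last claim holds because $D$ and $D\circ R$ both integrate to one. ∎

**Lemma 2 (Shifts).** *Let $\rho_A(u)=\prod_{j\in A}\rho(u_j)$. For every $b\in\mathbb R^A$,*
$$
\int|\rho_A(u+b)-\rho_A(u)|\,\mathrm du\le\pi\|b\|_2.
$$

*Proof.* The function $\rho$ is $C^1$ on $\mathbb R$, so the integral is at most $\int|b^\top\nabla\rho_A|$. This equals $\mathbb E|\sum_jb_j(\rho'/\rho)(U_j)|$ for independent $U_j\sim\rho$. The variables $(\rho'/\rho)(U_j)$ are centred, with variance $\int_{-1}^1\pi^2\sin^2(\pi t/2)\,\mathrm dt=\pi^2$. The Cauchy–Schwarz inequality gives the claim. ∎

**Lemma 3 (Leverage).** *For a finite family $(a_j)_{j\in F}$ in $\mathbb R^m$ and $i\in F$, let*
$$
\ell_i(F)=\min\Bigl\{\|b\|_2^2:\sum_{j\in F}b_ja_j=a_i\Bigr\}.
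$$*Then $\sum_{i\in F}\ell_i(F)\le m$. If $a_i$ is not in the span of the other vectors, then $\ell_i(F)=1$. Otherwise $\ell_i(F)=\|\theta\|_2^2/(1+\|\theta\|_2^2)$, where $\theta$ is its least-norm representation by them.*

*Proof.* The minimizer is the orthogonal projection of the $i$th basis vector onto the row space of the matrix with columns $a_j$. So $\ell_i(F)$ is a diagonal entry of a projection of rank at most $m$. If $a_i$ is outside the span of the others, then $b_i=1$ is forced and the minimum is one. Otherwise, fixing $b_i=t$ gives the minimum $t^2+(1-t)^2\|\theta\|_2^2$. Minimizing over $t$ gives the formula. ∎

**Lemma 4 (Strassen [21]).** *Let $V$ and $V'$ be integrable random vectors in $\mathbb R^p$ with $\mathbb E\Phi(V)\le\mathbb E\Phi(V')$ for all convex $\Phi$. Then they can be coupled so that $\mathbb E[V'\mid V]=V$.*

## B Proofs of the main results

### B.1 Proof of Proposition 1

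**Step 1: Conserved sums.** Since $\sum_{j\in A}\theta_ja_j=a_i$, each proposal satisfies $\sum_ju'_ja_j=\sum_ju_ja_j$. The two sums are opposite at the start and therefore at the end.

**Step 2: Marginal laws.** Condition on the order and on the types of the indices. The law $\Gamma=\bigotimes_j\gamma_j$ is symmetric, so both chains start with law $\Gamma$.

Consider either chain at an index $i$ that is not skipped, and suppose its state $u$ has law $\Gamma$. The variable $\xi_i$ has not been used before, so it is independent of $u$. Let $\Lambda$ be the product of Lebesgue measure for the coordinates in $A$, of $\gamma_j$ for each coordinate $j\notin A$, and of $\gamma_i$ for $\xi_i$. Then $(u,\xi_i)$ has density $\rho_A(u_A)$ with respect to $\Lambda$.

The map

$$
R:(u_i,\xi_i,u_A)\mapsto\bigl(\xi_i,\;u_i,\;u_A+(u_i-\xi_i)\theta\bigr),
$$

with the other coordinates fixed, is an involution. It preserves $\Lambda$ by Fubini's theorem and translation invariance. By Lemma 1, the new state has law $\Gamma$. By induction, so does the final state. Averaging over the types gives $\gamma^{\otimes N}$.

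**Step 3: Probability of a rejection.** Keep the same conditioning. As $|u_i-\xi_i|\le2$, Lemmas 1 and 2 bound the rejection probability at $i$ by $\min(1,\pi\|\theta\|_2)$. For $x\ge0$,

$$
\min(1,\pi^2x)\le(1+\pi^2)\frac{x}{1+x}.
$$

By Lemma 3, the rejection probability is therefore at most

$$
\sqrt{(1+\pi^2)\,\ell_i(A\cup\{i\})}. \tag{6}
$$

Count a skipped index as a rejection. Its leverage is one, so (6) still holds.

**Step 4: Averaging over the order.** We use the exchangeability of leverages in a uniform sample, as in [6]. The types may be attached to positions before the indices are placed in random order.

Consider the $r$th position from the end. Given the types of the positions and the set $F=A\cup\{i\}$, the index $i$ is uniform in $F$. Also, $|A|$ is binomial with parameters $r-1$ and $1/2$. By Lemma 3,

$$
\mathbb E\,\ell_i(F)\le\mathbb E\,\frac m{1+|A|}\le\frac{2m}r .
$$

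If both chains accept at $i$, both $i$th coordinates become $\xi_i$, and later steps leave them unchanged. By (6) and Jensen's inequality, the expected number of disagreements is at most

$$
2\sqrt{1+\pi^2}\sum_{r=1}^N\sqrt{2m/r}\le4\sqrt{2(1+\pi^2)}\,\sqrt{mN}\le20\sqrt{mN}.\qquad∎
$$

### B.2 Proof of Proposition 2

**Step 1: The disclosed walk.** Each increment of $y_i$ has size at most $1-|y_i|$, so $y$ stays in the cube. Proposition 1 shows that $\sum_iy_ia_i$ stays zero.

Put $\operatorname{sign}(0)=1$. Given the past, an active index has $W_i^+=\operatorname{sign}(y_i)$ with probability $1/4$. In that event either the chains disagree at $i$ or $y_i$ reaches $\pm1$, so $i$ is deactivated. After $t$ rounds, the expected number of active indices is thus at most $(3/4)^tN$. Hence the algorithm stops almost surely.

An index can end undecided only through a disagreement. By Proposition 1 and Jensen's inequality, the expected number of undecided indices is at most

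$$
\sum_{t\ge0}20\sqrt{m(3/4)^tN}=\frac{20\sqrt{mN}}{1-\sqrt3/2}\le150\sqrt{mN}.
$$

**Step 2: A hidden walk.** Let $\sigma_1,\sigma_2,\ldots\in\{+,-\}$ be independent fair coins, independent of the algorithm. Start a second walk at $z=0$. In round $t$, add $r_iW_i^{\sigma_t}$ to $z_i$ for each active $i$.

While $i$ is active, the chains have always agreed on it, so $z_i=y_i$. Hence $z$ also stays in the cube. Averaging over the coins, with the run of the algorithm fixed, gives $\mathbb E[z\mid y]=y$ for the final values.

**Step 3: Independence of the signs.** Condition on all earlier rounds and coins. By Proposition 1, the vector $W^{\sigma_t}$ has independent centred coordinates, whichever value $\sigma_t$ takes. So for each nonempty $F\subset\{1,\dots,N\}$, the product $\prod_{i\in F}z_i$ is a bounded martingale that starts at zero. Its final value has mean zero.

Given both walks, draw $s_i\in\{-1,1\}$ independently, with mean the final value of $z_i$. Then $\mathbb E[s\mid y]=y$. Moreover, $\mathbb E\prod_{i\in F}s_i=0$ for every nonempty $F$, which characterizes the uniform law on $\{-1,1\}^N$. ∎

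### B.3 Proof of Proposition 3

Consider one round. Let $\mathcal D$, $\mathcal D'$ and $\mathcal D''$ be the disclosed information at its start, after the permutation, and at its end. The inputs to Proposition 2 are $\mathcal D'$-measurable and all other randomness is fresh. Hence, given $\mathcal D$, the permutation and $(y,s)$ are jointly independent of the hidden indices $Z$.

**Step 1: Law of the hidden sample.** Given the pool, the entire past and the permutation, $s$ is uniform. Each pair reads one coordinate of $s$, and different pairs read different coordinates. The winners are therefore chosen by independent fair coins.

Since the permutation is uniform, the new hidden indices form a uniform ordered sample without replacement from the old ones. By induction, given the pool, the final indices form a uniform $n$-tuple of distinct elements. So $X_1,\dots,X_n$ are independent with density $f$.

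**Step 2: Balance.** If $Z'$ is the winner of the pair $(k,l)$, then

$$
h(Y_{Z'})=\frac{h(Y_{Z_k})+h(Y_{Z_l})}2+\frac12\sum_Gs_G\,\mathbf 1\{Z_k\in G\}\bigl(h(Y_{Z_k})-h(Y_{Z_l})\bigr),
$$

where $G$ runs over the blocks of the pair. Sum over the pairs and condition on $\mathcal D''$. By the conditional independence above, the second terms contribute $\frac12\sum_Gy_Ga_G=0$. The first terms contribute $\frac12\mathbb E[\sum_kh(Y_{Z_k})\mid\mathcal D]$.

So the conditional mean of the average of $h$ over the hidden particles is the same after every round. This gives $Q_J(h)=N^{-1}\sum_ih(Y_i)$.

**Step 3: Size of the candidate sets.** Almost surely, $s_G=1$ implies $y_G>-1$, and $s_G=-1$ implies $y_G<1$. So each winner lies in its new candidate set $S'$.

Define the excess $E=\sum_k(|S_k|-1)$, so that $\bar S=1+E/M$. Let $E'$ be the excess after the round. Call a slot *heavy* if its candidate set has more than $L$ elements.

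Consider a pair $(k,l)$ with $b$ undecided blocks. If $k$ is not heavy, there is only one block $G$, and

$$
|S'|\le|S_k|\,\mathbf 1\{s_G=1\}+|S_l|\,\mathbf 1\{s_G=-1\}+Lb.
$$

If $k$ is heavy, then

$$
|S'|\le\sum_G|G|\,\mathbf 1\{s_G=1\}+|S_l|+Lb.
$$

There are at most $M/2+M\bar S/L\le M$ blocks in all. Summing over the pairs and using Proposition 2 gives

$$
\mathbb E[E'\mid\mathcal D']\le\frac E2+\frac12\sum_{(k,l):\,k\text{ heavy}}|S_l|+150L\sqrt{mM}. \tag{7}
$$

Let $H$ be the number of heavy slots. The partner of a heavy slot $k$ is uniform among the other slots, so its expected size is $(M\bar S-|S_k|)/(M-1)\le\bar S$. Also $E\ge HL\ge5H\bar S$. Given $\mathcal D$, the sum in (7) therefore has mean at most $H\bar S\le E/5$.

Now use $L\le6\bar S$ and $M\ge n\ge C_0^2m$ to get

$$
\mathbb E[E'\mid\mathcal D]\le0.6\,E+900\Bigl(1+\frac EM\Bigr)\sqrt{mM}\le0.65\,E+900\sqrt{mM}. \tag{8}
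$$

**Step 4: End of the proof.** The excess starts at zero, and the $j$th round from the end has $M=2^jn$. Since $0.65\sqrt2<0.92$, iterating (8) bounds the expected final excess by

$$
900\sqrt{2nm}\sum_{j\ge0}(0.65\sqrt2)^j\le C_0\sqrt{nm}.
$$

The nodes of $Q_J$ are indexed by the final candidate sets, so $|Q_J|$ is at most $n$ plus that excess. ∎

### B.4 Proof of Theorem 1

Suppose first that $n\ge C_0^2m$. Let $(X^J,Q_J)$ be the sample and the rule of Proposition 3. Give the space $\mathcal P$ of probability measures on $\mathbb R^d$ the weak topology.

**Step 1: A limit point.** Each $Q_J$ has mean measure $f\,\mathrm d\lambda$. Given $\eta>0$, choose compact sets $K_r$ with $I(\mathbf 1_{K_r^c})\le\eta4^{-r}$ for $r\ge1$. By Markov's inequality, with probability at least $1-\eta$ we have $Q_J(K_r^c)\le2^{-r}$ for all $r$. These inequalities define a compact subset of $\mathcal P$, by Prokhorov's theorem.

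The laws of $(X^J,Q_J)$ are therefore tight. Let $(X,Q)$ be a limit in distribution along a subsequence. The components of $X$ are independent with density $f$.

**Step 2: Conditional expectation.** For bounded continuous $\varphi:\mathbb R^d\to\mathbb R$ and $\Psi:\mathcal P\to\mathbb R$, the identity

$$
\mathbb E\Bigl[\Psi(Q_J)\Bigl(\frac1n\sum_k\varphi(X_k^J)-Q_J(\varphi)\Bigr)\Bigr]=0
$$

passes to the limit. Hence

$$
Q(\varphi)=\mathbb E\Bigl[\frac1n\sum_k\varphi(X_k)\Bigm|Q\Bigr]. \tag{9}
$$

In particular, $Q$ has mean measure $f\,\mathrm d\lambda$. Both sides of (9) are then contractions from $L^1(f)$ to $L^1(\mathbb P)$. By density, (9) holds for all $\varphi\in L^1(f)$.

**Step 3: Exactness.** Choose a bounded continuous $\varphi$ with $I(|h_j-\varphi|)\le\eta$. Along the subsequence,

$$
\mathbb E|Q(h_j)|\le\eta+\lim_J\mathbb E|Q_J(\varphi)|\le2\eta+\limsup_J\mathbb E|Q_J(h_j)|=2\eta.
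$$

The last equality follows from Proposition 3 and the law of large numbers in $L^1$. As $\eta$ is arbitrary, property 1 holds. Together with (9), it gives property 2.

**Step 4: Number of nodes.** The cardinality of the support is lower semicontinuous on $\mathcal P$. Indeed, disjoint open balls around finitely many support points keep positive mass under nearby measures. The portmanteau theorem gives

$$
\mathbb E|Q|\le\liminf_J\mathbb E|Q_J|\le n+C_0\sqrt{nm}.
$$

**Step 5: Small samples.** If $n<C_0^2m$, construct the rule for $n'=C_0^2m$. Then $\mathbb E|Q|\le2C_0^2m$. Select $n$ of its $n'$ sample points uniformly without replacement, independently of everything else. They are independent with density $f$, and (9) still holds for them.

Property 3 therefore holds with $C=2C_0^2$ in all cases. Inequality (3) follows from property 2 and Jensen's inequality. ∎

### B.5 Proof of Theorem 2

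**Step 1: Coupling with a sample.** Apply (3) with $g=1$ and $\beta=0$, and then with $g=h_j$ and $\beta$ the $j$th basis vector. The oracle has no error in these cases, so $Q(1)=1$ and $Q(h)=0$. Hence $Q(A_j)=1/(m+1)$ for every $j$.

Split each $A_j$ into $L$ cells $A_{jl}$ of equal probability. Let $V_{jl}=Q(A_{jl})$, and let $N_{jl}$ count the points of an independent $n$-sample from $f$ in $A_{jl}$. By (3) with zero coefficients and Lemma 4, there is a coupling with $\mathbb E[N_{jl}\mid V]=nV_{jl}$.

**Step 2: Counting nodes.** Put

$$
K_j=\#\{l:V_{jl}\ne0\},\qquad N_j=\sum_lN_{jl},\qquad \Delta_j=N_j-\#\{l:N_{jl}>0\},
$$

and let $\kappa=n/(m+1)$. We have $|Q|\ge\sum_jK_j$ and $K_j\ge1$.

If $V_{jl}=0$, then $N_{jl}=0$ almost surely. So $K_j\ge N_j-\Delta_j$. Conditioning this inequality on $V$ gives $K_j\ge\kappa-\mathbb E[\Delta_j\mid V]$. Therefore

$$
\mathbb EK_j\ge\mathbb E\max(N_j,\kappa,1)-2\,\mathbb E\Delta_j.
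$$

The sum $\sum_j\Delta_j$ is at most the number of pairs of sample points that share a cell, so its mean is at most $n^2/L$. Letting $L\to\infty$ yields

$$
\mathbb E|Q|\ge(m+1)\,\mathbb E\max(N_0,\kappa,1),\qquad N_0\sim\operatorname{Bin}\bigl(n,1/(m+1)\bigr). \tag{10}
$$

**Step 3: End of the proof.** If $n\le m$, then

$$
\mathbb E\max(N_0,1)=\kappa+\Bigl(1-\frac1{m+1}\Bigr)^n\ge\kappa+e^{-1}.
$$

By (10), $\mathbb E|Q|-n\ge m/e\ge(\sqrt{nm}+m)/9$.

If $n\ge m+1$, the variance $\sigma^2=nm/(m+1)^2$ of $N_0$ is at least $1/2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. Hölder's inequality gives $\mathbb E|N_0-\kappa|\ge\sigma/\sqrt5$. Since $\mathbb E\max(N_0,\kappa)=\kappa+\frac12\mathbb E|N_0-\kappa|$, inequality (10) gives

$$
\mathbb E|Q|-n\ge\frac{\sqrt{nm}}{2\sqrt5}\ge\frac{\sqrt{nm}+m}{9}.\qquad∎
$$

### B.6 Proofs of Corollaries 1 and 2

**Corollary 1.** By Theorem 1,

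$$
Q(g)-I(g)=\mathbb E\Bigl[\frac1n\sum_i\varepsilon_{g,\beta}(X_i)\Bigm|Q\Bigr].
$$

Jensen's inequality and independence give (b) and the case $r=2$ of (a). The rest of (a) uses the inequality $\mathbb E|\sum_iU_i|^r\le2\sum_i\mathbb E|U_i|^r$ for independent centred variables and $1\le r\le2$, from [2]. Part (c) follows from (3) for finite subclasses and monotone convergence. ∎

**Corollary 2.** The functions $w_t-1$ and $w_th$ are integrable and centred under $q_{t-1}$, so Theorem 1 applies at each stage.

The law of the rule and its sample can be chosen measurably in the past. To see this, let $\mathcal L_J$ be the conditional law of $(X^J,Q_J)$ given the past. This is a relatively compact sequence of measurable maps into a Polish space. The distance from a fixed law $\mathcal L$ to its set of limit points is $\liminf_J d(\mathcal L,\mathcal L_J)$, which is measurable. The Kuratowski–Ryll-Nardzewski selection theorem thus provides a measurable limit point. By Section B.4, any limit point will do.

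We have $P_t(w_t)=1$ and $P_t(w_th)=0$, so $Q^{(\mathrm{ais})}$ is an exact probability measure. The node bound follows from $\sum_t\sqrt{n_t}\le\sqrt{nT}$.

The policy depends on the earlier rules only. Hence, given $P_1,\dots,P_t$, the later rules are independent of the particles of stage $t$. Summing (9) over the stages, with $\varphi=w_t\varepsilon_{g,\beta}$, gives (4).

Under the last hypothesis, Jensen's inequality and successive conditioning give

$$
\mathbb E\exp\bigl\{u\bigl(Q^{(\mathrm{ais})}(g)-I(g)\bigr)\bigr\}\le\exp\{u^2\tau^2/(2n)\}.
$$

Chernoff's bound yields (5). ∎

### B.7 Proof of Theorem 3

**Step 1: Balance and domination.** The factors $1+y_i$ are nonnegative, and Proposition 2 shows that each round preserves the $m+1$ sums.

In round $j$, generate the pair $(y^j,s^j)$ of Proposition 2 with fresh randomness. For indices whose weight is already zero, set $y_i^j=0$ and let $s_i^j$ be independent fair signs. Given the past, $s^j$ is uniform. So the variables

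$$
\zeta_i=\prod_{j=1}^J\frac{1+s_i^j}2
$$

are independent Bernoulli variables with mean $2^{-J}$.

Each round depends on the past only through the earlier vectors $y^j$. Given $y^1,\dots,y^J$, the vectors $s^1,\dots,s^J$ are therefore independent, with means $y^1,\dots,y^J$. Hence

$$
\mathbb E[2^J\zeta_iu_i\mid y^1,\dots,y^J]=u_i\prod_j(1+y_i^j)=v_i .
$$

Conditioning on $v$ gives the stated identity.

**Step 2: Number of nodes.** Let $k_j$ be the expected number of nonzero weights after $j$ rounds, and put $b=150\sqrt{m+1}$. A weight survives a round only if its sign $s_i$ is $+1$ or is undecided. By Proposition 2 and Jensen's inequality,

$$
k_{j+1}\le\tfrac12k_j+b\sqrt{k_j}\le\tfrac12\bigl(\sqrt{k_j}+b\bigr)^2.
$$

Taking square roots and iterating from $k_0\le N$ gives

$$
\sqrt{k_J}\le\sqrt n+(1+\sqrt2)\,b\le\sqrt n+363\sqrt{m+1}.
$$

**Step 3: Running time.** In Algorithm 1, maintain the matrix $\sum_{j\in A}a_ja_j^\top$ by rank-one updates. The span test and the computation of $\theta$ then cost $O(m^3+Nm)$ operations per index. By Section B.2, Algorithm 2 visits at most $\sum_t(3/4)^tN=4N$ indices in expectation. Algorithm 3 calls it $J$ times. ∎
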